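\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE \bf Almost Sure Lower Bounds for Independent Random Polling:\\ With Many Agents, Flexible ALADIN Is Asymptotically Optimal\\ for Smooth Strongly Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Flexible ALADIN is a distributed optimization method in which each of $N$ agents answers the coordinator with probability $p$ per round. On smooth strongly convex problems, its mean-square error contracts by $\alpha=1-p+pc^2$, where $c<1$ is determined by the condition number of the local objectives relative to fixed Hessian approximations. This paper asks whether any method is faster, at least on typical runs. For independent polling with fixed $p\in(0,1)$ and $c$ bounded away from one, we prove that the best worst-case almost sure convergence exponent is
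\[
(1+o(1))\Big(\frac12\log\frac1\alpha+\frac{\log(1/c)}{\log N}\log\frac1{1-p}\Big)
\]
as $N\to\infty$, and that Flexible ALADIN attains it. The result holds for resource allocation, and for consensus with agent-dependent Hessian approximations. The lower bound covers all randomized methods that use a bounded number of local solves or derivative evaluations per poll, exact Hessians included. The hard instances have large finite dimension and are infinitely differentiable except at the solution.
\end{abstract}

\section{Introduction}

Many tasks in learning, control and power systems are shared among $N$ agents, each of which knows one term of the objective. Two formulations are standard: a) \emph{resource allocation},
\begin{equation}\label{eq:RA}
\min_{x_i\in\R^{n_i}}\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^N A_ix_i=b,
\end{equation}
where $[A_1,\dots,A_N]$ has full row rank; and b) \emph{consensus},
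\begin{equation}\label{eq:C}
\min_{x_i,y\in\R^{n}}\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad x_i=y\ \text{ for all } i.
\end{equation}

The Augmented Lagrangian Alternating Direction Inexact Newton (ALADIN) method alternates between local proximal problems and a coupled quadratic program (QP) built from Hessian approximations $B_i$. It was introduced for \eqref{eq:RA} in \cite{Houska} and adapted to \eqref{eq:C} in \cite{DuWang}. To model packet loss, Du, Zhou, Zhu and Rikos \cite{Flex} proposed \emph{Flexible ALADIN}. Each agent is polled with probability $p$, and the QP reuses the old data of the silent agents.

For smooth strongly convex consensus problems and constant $B_i$, \cite[Theorem 1]{Flex} states that a quadratic energy contracts in expectation by
\begin{equation}\label{eq:source}
\alpha=1-p+\frac{p}{1+\delta}
\end{equation}
for some $\delta>0$. Under an additional inequality assumed along the iterates, \cite[Theorem 2]{Flex} states a local rate that is proportional to the Hessian error and does not involve $p$.

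The factor \eqref{eq:source} exceeds $1-p$ however accurate the $B_i$ are. In expectation this is unavoidable, since an agent misses $k$ rounds with probability $(1-p)^k$. But such silences are rare, so this observation does not limit a typical run. It leaves open whether almost every run can be made much faster, by ALADIN or by another method, and how much an accurate Hessian approximation helps. We answer both questions for large $N$, including the leading constant of the exponent.

\subsection{Related Work}

We first review upper bounds and then lower bounds.

With constant $B_i$, Flexible ALADIN is a random block version of Peaceman--Rachford splitting. The contraction factor $c$ of the local step is given in \cite{GB}, and mean-square rates for random block contractions are given in \cite{CP}. Relaxed ADMM over lossy networks is studied in \cite{Bast}. The stochastic Newton method of \cite{KMR} has a local mean-square rate limited by the sampling probability. Hessian updates in synchronous consensus ALADIN are treated in \cite{Captain}.

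Lower bounds for synchronous distributed optimization were obtained in \cite{AS15} by splitting the chain function of \cite{Nesterov} between two agents. Related constructions cover finite sums \cite{LZ,Hannah}, proximal and Hessian oracles \cite{WS,AS17}, and partial participation \cite{Fan,Lin,Wang}. They do not identify the almost sure exponent under polling, and chains are too easy for this purpose. On a two-agent chain, the number of links passed in $k$ rounds is a binomial variable $X$, and the squared error is of order $c^{2X}$. Its mean is $(1-p+pc^2)^k$, but its typical size is only about $c^{2pk}$. Finitely many parallel chains have the same almost sure rate.

We replace the chain by a tree, in which a Hadamard coupling spreads each answer over many agents. Some of these agents are then slow to reply. We borrow the device of flattening a function around hidden random directions from \cite{WS,AS17}. Two further ideas come from other fields: fractional moments from the theory of random cascades \cite{KP}, and a cutoff near frequency $1/N$ from the theory of fronts \cite{BD}. We know of no earlier lower bound that gives the sharp almost sure exponent for the problem class below.

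\subsection{Contributions}

Section \ref{sec:model} specifies the problems and the competing methods. Section \ref{sec:theory} proves moment bounds for Flexible ALADIN on both \eqref{eq:RA} and \eqref{eq:C}, and then our main result, a matching almost sure lower bound for all these methods. Table \ref{tab} lists the resulting optimal rates for independent polling with fixed $p\in(0,1)$. For fixed $c$, the factor \eqref{eq:source} with $1/(1+\delta)=c^2$ cannot be improved as $N\to\infty$, even on typical runs. A rate below $\sqrt{1-p}$ by a fixed margin requires $c$ to be polynomially small in $N$.

\begin{table}[h]
\caption{Best worst-case error factor per round as $N\to\infty$\newline($q=1-p$, $\alpha=q+pc^2$)}
\label{tab}
\centering
\begin{tabular}{|c||c|c|}
\hline
Error measure & $c$ fixed & $c=N^{-\sigma}$, $\sigma>0$\\
\hline
Root mean square & $\sqrt\alpha$ & $q^{1/2}$\\
\hline
Mean & $\sqrt\alpha$ & $q^{\min\{1/2+\sigma,\,1\}}$\\
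\hline
Almost sure & $\sqrt\alpha$ & $q^{1/2+\sigma}$\\
\hline
\end{tabular}
\end{table}

\textbf{Notation:} A superscript $k$ marks a value after round $k$, and $+$ marks an updated value. A vector without an agent index is stacked over the agents, and $x^*$ is the stacked solution. Norms are Euclidean or spectral, and $\|x\|_B^2=x^\top Bx$. Logarithms are natural, and $q=1-p$.

\section{Flexible ALADIN and Its Competitors}\label{sec:model}

Let $\kappa>1$ and $c=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. An instance of \eqref{eq:RA} or \eqref{eq:C}, together with known matrices $B_i\succ0$, belongs to the class $\mathcal F(c)$ if every $f_i$ is differentiable and the functions
\begin{equation}\label{eq:class}
f_i-\frac{\kappa^{-1/2}}2\|\cdot\|_{B_i}^2,\qquad
\frac{\kappa^{1/2}}2\|\cdot\|_{B_i}^2-f_i
\end{equation}
are convex. Every problem with strongly convex $f_i$ and Lipschitz gradients belongs to some $\mathcal F(c)$. If $B_i$ approximates $\nabla^2f_i$ everywhere with relative error $\gamma<1$, then multiplying $B_i$ by $\sqrt{1-\gamma^2}$ gives $c=\gamma/(1+\sqrt{1-\gamma^2})$. Thus a small $c$ means an accurate Hessian approximation.

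Let $\mathcal C^k$ be the set of agents polled in round $k$. Throughout, the events $\{i\in\mathcal C^k\}$ are independent over $i$ and $k$ and have probability $p\in(0,1)$. Algorithm \ref{alg} writes the two methods of \cite{Flex}, with constant $B_i$, in a common form. Here $\mathcal X$ is the affine set of feasible stacked vectors.

\begin{algorithm}[h]
\small
\caption{Flexible ALADIN with constant $B_i$ \cite{Flex}}
\label{alg}
\textbf{Initialization:} Store arbitrary pairs $(x_i,g_i)$ and run step 2.\\
\textbf{Repeat} for $k=1,2,\dots$:
\begin{enumerate}
\item \textbf{Agents update:} Each $i\in\mathcal C^k$ replaces its pair by
\begin{align*}
x_i^+&=\arg\min_{x}\ f_i(x)+\lambda_i^\top x+\tfrac12\|x-y_i\|_{B_i}^2,\\
g_i^+&=B_i(y_i-x_i^+)-\lambda_i=\nabla f_i(x_i^+).
\end{align*}
\item \textbf{Coordination:} Using all stored pairs, compute
\begin{align*}
y&=\arg\min_{y\in\mathcal X}\ \sum_i\Big(\tfrac12\|y_i-x_i\|_{B_i}^2+g_i^\top y_i\Big),\\
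\lambda_i&=B_i(x_i-y_i)-g_i.
\end{align*}
\end{enumerate}
\end{algorithm}

We compare Algorithm \ref{alg} with the following class. A \emph{call} to agent $i$ prescribes a closed proper convex function $\psi$. It returns $x=\arg\min(f_i+\psi)$, the value $f_i(x)$, and all derivatives of $f_i$ that exist at $x$. Evaluation at a prescribed point is the case where $\psi$ is the indicator of that point.

A \emph{method with budget $m$} knows $N,p,c$, the constraints and the $B_i$. In round $k$ it observes $\mathcal C^k$ and makes at most $m$ calls to each polled agent. A call may depend measurably on a random seed, on $\mathcal C^k$, on all earlier rounds, and on that agent's earlier answers in the current round. After the round, the method outputs an estimate $y^k$ of $x^*$. No linearity, span or memory restriction is imposed. Algorithm \ref{alg} has budget one.

For a method and an instance, define the exponents
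\[
\Gamma_s=\liminf_{k\to\infty}\ -\frac1{sk}\log\E\|y^k-x^*\|^s,\qquad 0<s\le2.
\]
Let $\Gamma_0$ be the essential infimum of $\liminf_k-\frac1k\log\|y^k-x^*\|$. This is the almost sure exponent. The map $s\mapsto\Gamma_s$ is nonincreasing on $[0,2]$. For positive orders this follows from Jensen's inequality, and at zero from Markov's inequality and the Borel--Cantelli lemma.

\section{Optimal Rates under Random Polling}\label{sec:theory}

Section \ref{sec:upper} gives the upper bound, Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:opt} shows that they match. We write
\[
\alpha=q+pc^2,\quad \sigma=\frac{\log(1/c)}{\log N},\quad \varepsilon_N=\frac{\log\log N}{\log N},
\]
\begin{equation}\label{eq:Lambda}
\Lambda=\frac12\log\frac1\alpha+\sigma\log\frac1q .
\end{equation}

\subsection{Upper Bound for Flexible ALADIN}\label{sec:upper}

With $\lambda_i^*=-\nabla f_i(x_i^*)$, the energy used in \cite{Flex} is
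\[
\mathcal L=\sum_{i=1}^N\Big(\|y_i-x_i^*\|_{B_i}^2+\|\lambda_i-\lambda_i^*\|_{B_i^{-1}}^2\Big).
\]

\begin{theorem}\label{thm:upper}
For every instance of \eqref{eq:RA} or \eqref{eq:C} in $\mathcal F(c)$ and every $s\in(0,2]$, Algorithm \ref{alg} satisfies
\[
\E(\mathcal L^k)^{s/2}\le N^{1-s/2}\big(q+pc^sN^{1-s/2}\big)^k(\mathcal L^0)^{s/2}.
\]
\end{theorem}

\pf See Appendix \ref{app:upper}. \done

The case $s=2$ is the known bound \eqref{eq:source}, with $1/(1+\delta)=c^2$; see also \cite{GB,CP}. Smaller orders give less weight to long silences, and they yield a better almost sure rate when $c$ is small.

\subsection{Lower Bound for All Methods}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $p,c_0\in(0,1)$. There are constants $C,N_0$, depending only on $p$ and $c_0$, with the following property. Let $N\ge N_0$, $0<c\le c_0$ and $m\ge1$. For each of the problems \eqref{eq:RA} and \eqref{eq:C}, there are constraints and matrices $B_i$, in dimension at most $m(N/c)^{C\log^2N}$, such that every method with budget $m$ admits an instance in $\mathcal F(c)$ with these data on which, almost surely,
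\begin{equation}\label{eq:lower}
\liminf_{k\to\infty}\frac1k\log\|y^k-x^*\|\ge-(1+C\varepsilon_N)\Lambda .
\end{equation}
\end{theorem}

\pf See Appendix \ref{app:lower}. \done

The instance is fixed before the polling sets and the seed are drawn, and it does not depend on a time horizon. For \eqref{eq:RA} it has $B_i=I$, and each $f_i$ is infinitely differentiable except at $x_i^*$. For \eqref{eq:C} the same functions are composed with linear maps and supplemented by quadratics. The resulting $B_i$ differ strongly between agents, so we make no claim about consensus problems in which all $B_i$ coincide.

\subsection{The Optimal Exponents}\label{sec:opt}

For either problem type, let $\Gamma_s^*$ be the supremum, over methods with budget $m$, of the infimum of $\Gamma_s$ over all instances in $\mathcal F(c)$ with $N$ agents and any dimension.

\begin{theorem}\label{thm:opt}
Fix $p,c_0\in(0,1)$. As $N\to\infty$, uniformly in $0<c\le c_0$, $m\ge1$ and $s\in[0,2]$,
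\begin{equation}\label{eq:opt}
\Gamma_s^*=(1+O(\varepsilon_N))\min\Big\{\Lambda,\ \frac1s\log\frac1q\Big\},
\end{equation}
where $1/0=\infty$. Algorithm \ref{alg} attains this value up to the factor $1+O(\varepsilon_N)$.
\end{theorem}

\pf See Appendix \ref{app:opt}. \done

The first term of \eqref{eq:Lambda} is the exponent of \cite[Theorem 1]{Flex}. The second amounts to one factor $c$ every $\log N/\log(1/q)$ rounds, which is the time needed to hear from every agent. For $s=1$, the proof shows already on quadratics that no method guarantees a factor below $q$ for the expected error. A factor that vanishes with the Hessian error, as in \cite[Theorem 2]{Flex}, therefore cannot be obtained without an extra hypothesis such as the one made there.

\section{Conclusion}

For independent polling with fixed $p$, a bounded relative condition number and many agents, Flexible ALADIN has the best worst-case exponent to leading order. This holds almost surely and in every moment of order at most two. Momentum, exact Hessians and any bounded number of extra local solves cannot improve the leading constant on $\mathcal F(c)$. The exact almost sure exponent for fixed $N$, and the smallest dimension in which the lower bound holds, are not determined here.

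\appendices

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Change variables from $x_i$ to $B_i^{1/2}x_i$. Then $B_i=I$, and $\mathcal X$ is still an affine set. Put $w=x-g$ and $u=y-\lambda$. The coordination step says that $y$ is the projection of $w$ onto $\mathcal X$ and that $\lambda=w-y$. Hence $u$ is the reflection of $w$ in $\mathcal X$. By optimality, the same relations hold for $w^*=x^*+\lambda^*$ and $u^*=x^*-\lambda^*$. Consequently,
\begin{equation}\label{eq:iso}
\|u-u^*\|^2=\|w-w^*\|^2=\mathcal L .
\end{equation}

For a polled agent, let $\Delta x=x_i^+-x_i^*$ and $\Delta g=g_i^+-\nabla f_i(x_i^*)$. Then $\Delta x+\Delta g=u_i-u_i^*$ and $\Delta x-\Delta g=w_i^+-w_i^*$. A $\mu$-strongly convex function with $L$-Lipschitz gradient satisfies
\[
(\mu+L)\Delta x^\top\Delta g\ge\mu L\|\Delta x\|^2+\|\Delta g\|^2
\]
by \cite[Theorem 2.1.12]{Nesterov}. Here $\mu L=1$ and $\mu+L=2(1+c^2)/(1-c^2)$. Rearranging gives
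\begin{equation}\label{eq:contr}
\|w_i^+-w_i^*\|\le c\|u_i-u_i^*\| .
\end{equation}

Let $\Phi=\sum_i\|w_i-w_i^*\|^s$. Since $s\le2$, every stacked vector $e$ satisfies
\begin{equation}\label{eq:norms}
\|e\|^s\le\sum_i\|e_i\|^s\le N^{1-s/2}\|e\|^s .
\end{equation}
Conditionally on the past, \eqref{eq:iso}--\eqref{eq:norms} give
\[
\E\Phi^+\le q\Phi+pc^s\sum_i\|u_i-u_i^*\|^s\le(q+pc^sN^{1-s/2})\Phi .
\]
Iterate this inequality and use $\mathcal L^{s/2}\le\Phi\le N^{1-s/2}\mathcal L^{s/2}$. \done

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We build a random stage that delays every method for $K$ rounds with high probability. We then nest independent copies of it at decreasing scales. Problem \eqref{eq:RA} is treated first. Throughout, $N$ is large, and implied constants depend only on $p$ and $c_0$.

\subsection{Constraints and Objectives}

Let $N'$ be the largest power of two with $2N'\le N$, so $N'>N/4$. The \emph{active} agents form the groups $\mathcal A_1=\{1,\dots,N'\}$ and $\mathcal A_2=\{N'+1,\dots,2N'\}$. The others have $A_i=0$ and $f_i=\frac12\|\cdot\|^2$. They carry no information, and we omit them from stacked vectors. All $B_i$ equal $I_n$, where $n$ is chosen below.

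Let $H$ be an orthogonal $N'\times N'$ matrix with entries $\pm1/\sqrt{N'}$, such as a normalized Sylvester--Hadamard matrix. Put
\[
U=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}\otimes I_n,\qquad \Pi=\frac{I+U}2 .
\]
The matrix $U$ is symmetric and orthogonal. The constraint is $x_{\mathcal A_1}=(H\otimes I_n)x_{\mathcal A_2}$, or equivalently $Ux=x$.

Given $\varphi_i:\R^n\to\R$ with $c$-Lipschitz gradient, define
\begin{equation}\label{eq:param}
\Psi_i=\tfrac14\|\cdot\|^2+\tfrac12\varphi_i,\qquad f_i=\Psi_i^*-\tfrac12\|\cdot\|^2,
\end{equation}
where $\Psi_i^*$ is the convex conjugate. The curvature of $\Psi_i$ lies in $[\frac{1-c}2,\frac{1+c}2]$. That of $f_i$ therefore lies in $[\frac{1-c}{1+c},\frac{1+c}{1-c}]$, which is \eqref{eq:class}. The graph of $\nabla f_i$ is parametrized by
\[
x=\tfrac12(u+\nabla\varphi_i(u)),\qquad\nabla f_i(x)=\tfrac12(u-\nabla\varphi_i(u)).
\]
Write $\nabla\varphi(u)=(\nabla\varphi_i(u_i))_i$ for stacked $u$. Then
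\begin{equation}\label{eq:kkt}
\nabla\varphi(u)=Uu\quad\Longrightarrow\quad x^*=\Pi u,
\end{equation}
because $\Pi u$ is feasible and the gradient there, $(I-\Pi)u$, is orthogonal to the feasible subspace.

If a call returns $x$, we refer to $u=x+\nabla f_i(x)$ as its \emph{site}.

\begin{lemma}\label{lem:local}
Let $\varphi_i$ and $\tilde\varphi_i$ have $c$-Lipschitz gradients. If they agree near the site of a call to $f_i$, then the same call to $\tilde f_i$ has the same answer and the same site.
\end{lemma}

\pf The map $\nabla\Psi_i$ is a homeomorphism, and $\Psi_i^*(\nabla\Psi_i(u))=u^\top\nabla\Psi_i(u)-\Psi_i(u)$. Thus $\tilde f_i=f_i$ near the returned point $x$. So $x$ is a local minimizer of the strongly convex function $\tilde f_i+\psi$, and hence its unique minimizer. \done

\subsection{Cutoffs and Parameters}

Let $\eta=1/\log N$. Fix a smooth $\zeta:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $a>0$, in any dimension, put
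\[
\chi_a(u)=\zeta\big(\eta\log(\|u\|/a)\big),\qquad\chi_a(0)=1 .
\]
This function equals $1$ for $\|u\|\le a$ and $0$ for $\|u\|\ge Na$.

\begin{lemma}\label{lem:cut}
There is an absolute constant $C_0>0$ with the following property. Let $h$ be smooth with $\|\nabla^2h\|\le\beta$. Suppose that $|h(u)|\le\beta\|u\|^2$ and $\|\nabla h(u)\|\le2\beta\|u\|$ for $\|u\|\ge a$. Then the Hessians of $\chi_ah$ and $(1-\chi_a)h$ have norm at most $(1+C_0\eta)\beta$.
\end{lemma}

\pf The gradient and Hessian of $\log\|u\|$ have norms $\|u\|^{-1}$ and $\|u\|^{-2}$. Hence $\|\nabla\chi_a\|\le C_1\eta/\|u\|$ and $\|\nabla^2\chi_a\|\le C_1\eta/\|u\|^2$ for an absolute $C_1$. Both vanish for $\|u\|\le a$. By the product rule, either Hessian has norm at most
\[
\beta+2\|\nabla\chi_a\|\|\nabla h\|+|h|\|\nabla^2\chi_a\|\le(1+5C_1\eta)\beta .
\]
\done

Set $c_l=c(1+C_0\eta)^{l-4}$ for $l=1,2,3$, and
\[
K=\lceil\log^2N\rceil,\qquad T=\Big\lfloor\frac{\log(N/\log^4N)}{\log(1/q)}\Big\rfloor,
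\]
\[
D=K+T+2,\qquad\theta=(1-\eta)pc_1^2 .
\]
Let $r$ be the positive root of
\begin{equation}\label{eq:root}
\sum_{\ell=1}^T\theta q^{\ell-1}r^{-\ell}=1 .
\end{equation}
The left side decreases in $r$ and is below one at $r=1$, so $r<1$. The length scales are
\[
a=\frac2{c_1(1-c)},\quad R=2Na,\quad\varrho=\frac{c_1^2\,r^{(K+T)/2}}{5\sqrt N},
\]
\[
\Theta=\frac{\varrho}{NR},\qquad\delta_0=\frac{(c_1^2/N')^{D/2}}{\sqrt{N'}} .
\]
Finally, put
\begin{equation}\label{eq:M}
M=\big\lceil2\eta^{-1}(mN+1)(K+1)(2NR/\delta_0)^2\big\rceil .
\end{equation}

\subsection{One Stage}

A \emph{word} is a sequence $v=(i_1,\dots,i_d)$ of length $|v|=d\in\{0,\dots,D\}$ whose letters alternate between $\mathcal A_1$ and $\mathcal A_2$, starting in $\mathcal A_1$. Let $\mathcal W$ be the set of words. The agents of $\mathcal A_1$ \emph{read} the words of even length, and those of $\mathcal A_2$ read the words of odd length. Thus the child $vi$ is a word exactly when $i$ reads $v$ and $|v|<D$. The \emph{weight} of $v$ is
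\[
\pi(v)=(c_1^2/N')^{|v|}.
\]

Let $n=M|\mathcal W|$, and give each word its own block of $M$ coordinates. This satisfies the dimension bound of the theorem. Draw independent uniform labels $\xi_v\in\{1,\dots,M\}$. For $u\in\R^n$, let $u[v]$ be coordinate $\xi_v$ of block $v$. Define
\[
\omega(s,t)=\big(1-\chi_{\delta_0/N}(s,t)\big)st,
\]
\begin{equation}\label{eq:h}
h_i(u)=\mathbf 1_{\{i=2N'\}}\,u[\emptyset]+c_1\sum_{v:\,vi\in\mathcal W}\omega(u[v],u[vi]).
\end{equation}
The function $\omega$ vanishes for $\|(s,t)\|\le\delta_0/N$. It agrees with $st$, together with its derivatives, for $\|(s,t)\|\ge\delta_0$. For fixed $i$, the summands in \eqref{eq:h} use disjoint pairs of coordinates. Lemma \ref{lem:cut} thus gives $\|\nabla^2h_i\|\le c_2$.

We claim that $\nabla h(z)=Uz$ for a vector $z=z(\xi)$ of the form
\begin{equation}\label{eq:z}
z_i[v]=\pm\sqrt{\pi(v)/N'}\quad\text{if $i$ reads $v$},
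\end{equation}
with all other coordinates zero. The entries in \eqref{eq:z} have magnitude at least $\delta_0$, and $z_i[vi]=0$. Therefore the summand $(v,vi)$ contributes $c_1z_i[v]=\pm\sqrt{\pi(vi)}$ to coordinate $[vi]$ of $\nabla h_i(z_i)$, and nothing else. So for each word $v'$, exactly one agent has a nonzero gradient coordinate $[v']$, of magnitude $\sqrt{\pi(v')}$. This agent is the last letter of $v'$, or $2N'$ if $v'=\emptyset$. The matrix $U$ sends that entry, multiplied by $\pm1/\sqrt{N'}$, to the agents that read $v'$. Choosing the signs in \eqref{eq:z} by induction on the length gives $z=U\nabla h(z)$, which is the claim. Moreover,
\begin{equation}\label{eq:znorm}
\|z\|^2=\sum_{d=0}^Dc_1^{2d}\le\frac{a^2}4,
\end{equation}
\begin{equation}\label{eq:half}
(\Pi z)_1[v]=\tfrac12z_1[v]\quad\text{if agent $1$ reads $v$}.
\end{equation}

Let $\hat h_i$ be the affine tangent of $h_i$ at $z_i$. The stage is
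\begin{equation}\label{eq:G}
\begin{split}
G_i(u;\xi)={}&\chi_a(u)h_i(u)\\
&-\chi_{\varrho/N}(u-z_i)\big(h_i(u)-\hat h_i(u)\big).
\end{split}
\end{equation}
The second term is supported in $\|u-z_i\|\le\varrho$. On that ball $\chi_a=1$, by \eqref{eq:znorm} and $\varrho<1<a/2$. Lemma \ref{lem:cut} applies with $\beta=c_2$ to the first cutoff, since $h_i(0)=0$, $\|\nabla h_i(0)\|\le1$ and $a\ge2/c_2$. By Taylor's theorem it also applies to the second cutoff. Hence:
\begin{itemize}
\item $G_i$ is smooth and $\|\nabla^2G_i\|\le c_3<c$;
\item $G_i$ vanishes for $\|u\|\ge R/2$;
\item $G_i=\hat h_i$ for $\|u-z_i\|\le\varrho/N=\Theta R$.
\end{itemize}

\subsection{Nesting the Stages}

Take independent label families $\xi^0,\xi^1,\dots$. Put $o^0=0$ and $o^{j+1}=o^j+\Theta^jz(\xi^j)$, and define
\begin{equation}\label{eq:phi}
\varphi_i(u)=\sum_{j\ge0}\Theta^{2j}\,G_i\Big(\frac{u-o_i^j}{\Theta^j};\xi^j\Big).
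\end{equation}
Let $\mathcal D_i^j$ be the open ball with center $o_i^j$ and radius $R\Theta^j$. The concentric closed ball of half this radius contains both $\mathcal D_i^{j+1}$ and the support of term $j$. Term $j$ is affine on $\mathcal D_i^{j+1}$. Thus at every point at most one term has a nonzero Hessian.

The gradient of term $j$ is bounded by $R\Theta^j$, so the series and its gradient converge uniformly. It follows that $\nabla\varphi_i$ is $c_3$-Lipschitz, and \eqref{eq:param} defines an instance in $\mathcal F(c)$. The function $\varphi_i$ is smooth except at $o_i^\infty=\lim_jo_i^j$. This point lies in all the balls, so
\[
\nabla\varphi(o^\infty)=\sum_j\Theta^jUz(\xi^j)=Uo^\infty .
\]
By \eqref{eq:kkt}, $x^*=\Pi o^\infty$. By \eqref{eq:znorm} and $\Theta\le\frac12$, we have $\|x^*-\Pi o^j\|\le a\Theta^j$.

Fix a method. Let $t_j$ be the first round $k$ in which a call to an active agent $i$ has its site in $\mathcal D_i^j$, or in which $\|y^k-\Pi o^j\|<R\Theta^j$. Put $t_j=\infty$ if there is none. Then $t_j\le t_{j+1}$, and
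\begin{equation}\label{eq:err}
\|y^k-x^*\|\ge(R-a)\Theta^j\ge\Theta^j\quad\text{for }k<t_j .
\end{equation}

Apply Lemma \ref{lem:local} call by call, in both directions. It shows that deleting the terms $j,j+1,\dots$ from \eqref{eq:phi} changes neither $t_j$ nor the run before round $t_j$. So the event $\{t_j=t\}$ is determined by the seed, $\xi^0,\dots,\xi^{j-1}$ and $\mathcal C^1,\dots,\mathcal C^t$. Let $\mathcal G_j$ be the $\sigma$-field generated by the seed, these labels, $t_j$ and the polling sets up to $t_j$. The $\mathcal G_j$ increase with $j$. Given $\mathcal G_j$ with $t_j<\infty$, the family $\xi^j$ and the later polling sets keep their original joint law.

\subsection{The Duration of a Stage}

\begin{lemma}\label{lem:stage}
On $\{t_j<\infty\}$,
\[
\mathbb P(t_{j+1}>t_j+K\mid\mathcal G_j)\ge1-\eta .
\]
\end{lemma}

\pf Condition on $\mathcal G_j$, and write $t=t_j$ and $z=z(\xi^j)$. Assign a time $\tau(v)$ to each word. Put $\tau(\emptyset)=t-1$, and $\tau(v)=t$ if $|v|=1$. For $|v|\ge1$, let $\tau(vi)$ be the first round after $\tau(v)$ in which $i$ is polled. These times do not depend on $\xi^j$.

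\emph{Step 1: the late words have enough weight.} Fix a group, $1\le k\le K+T$ and $1\le\ell\le\min\{k,T\}$. Count the agents of the group whose first poll after round $t+k-\ell$ occurs in round $t+k$. This count is binomial with mean
\[
N'pq^{\ell-1}\ge(p/4)\log^4N .
\]
By Chernoff's bound, it falls below $1-\eta$ times its mean with probability at most $\exp(-(p/8)\log^2N)$. There are $O(\log^3N)$ such counts. Hence the event $\mathcal E$ that none of them falls that low has probability at least $1-\eta/2$.

Let $S_k$ be the total weight of the words with $\tau(v)=t+k$. Then $S_0=c_1^2$. For $k\le K+T$ these words have length at most $k+1<D$, so their children exist. Each child has $c_1^2/N'$ times the weight of its parent. On $\mathcal E$ we therefore have
\[
S_k\ge\sum_{\ell=1}^{\min\{k,T\}}\theta q^{\ell-1}S_{k-\ell},\qquad1\le k\le K+T .
\]
By \eqref{eq:root}, the numbers $\theta q^{\ell-1}r^{-\ell}$ form a probability law on $\{1,\dots,T\}$. Let $\nu_k$ be the probability that a random walk from $0$ with this step law visits $k$. Induction gives $S_k\ge c_1^2r^k\nu_k$. The walk cannot jump over $\{K+1,\dots,K+T\}$, so
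\[
S:=\sum_{k=K+1}^{K+T}S_k\ge c_1^2r^{K+T}.
\]
Fix an active agent $i$. If the words counted in $S$ and read by $i$ have weight below $S/2$, then the remaining ones have weight above $S/2$, and $i$ reads their children. In either case, the words with $\tau(v)>t+K$ that $i$ reads have weight at least $c_1^2S/2$. By \eqref{eq:z}, on $\mathcal E$,
\begin{equation}\label{eq:late}
\sum_{v:\,\tau(v)>t+K}z_i[v]^2\ge\frac{c_1^4r^{K+T}}{2N'}\ge25\varrho^2 .
\end{equation}

\emph{Step 2: a simulated run does not guess labels.} Say that $v$ is \emph{visible} to agent $i$ in round $k$ if $\tau(v)<k$, or if $\tau(v)=k$ and $v$ ends in $i$. It is visible to the output $y^k$ if $\tau(v)\le k$.

Let $i$ be polled in round $k\ge t$, and consider a summand $(v,vi)$ of $h_i$. If $\tau(v)<k$, then $\tau(vi)\le k$ and both words are visible to $i$. If $\tau(v)\ge k$, then neither is visible, because $v$ does not end in $i$ and $\tau(vi)>k$.

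Starting from the true history before round $t$, simulate rounds $t,\dots,t+K$ as follows. Agent $i$ keeps the terms $0,\dots,j-1$ of \eqref{eq:phi} and drops the terms after $j$. In term $j$, it replaces $G_i$ by $\chi_ah_i$ with the currently invisible summands deleted. The resulting function has a $c_3$-Lipschitz gradient by the same argument as before, so all calls are well defined. Given the polling sets, induction over the calls shows that every simulated site or output depends on $\xi^j$ only through the labels visible to it.

Form \emph{test vectors} from the simulated sites $u$ and outputs $y^k$, namely
\[
\frac{u-o_i^j}{\Theta^j}\qquad\text{and}\qquad\frac{y_1^k-(\Pi o^j)_1}{\Theta^j}.
\]
There are at most $(mN+1)(K+1)$ of them. Call a coordinate \emph{large} if its magnitude is at least $\delta_0/(2N)$. A test vector of norm below $R$ has at most $(2NR/\delta_0)^2$ large coordinates. Given the visible labels, a large coordinate in the block of an invisible word is the labelled coordinate of that block with probability $1/M$.

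Let $\mathcal E'$ be the event that no test vector $e$ with $\|e\|<R$ has a large coordinate $e[v]$ at a word $v$ invisible to it. By \eqref{eq:M} and a union bound, $\mathcal E'$ has probability at least $1-\eta/2$.

\emph{Step 3: the simulation is the true run.} Assume $\mathcal E\cap\mathcal E'$. Words with $\tau(v)>t+K$ are invisible throughout. If $i$ reads such a word, every test vector with $\|e\|<R$ satisfies $|e[v]|\le\delta_0/4\le|z_i[v]|/4$. By \eqref{eq:half} and \eqref{eq:late},
\begin{equation}\label{eq:far}
\|e-z_i\|>\varrho\quad\text{and}\quad\|e-(\Pi z)_1\|>\varrho .
\end{equation}
For $\|e\|\ge R$, \eqref{eq:far} follows from \eqref{eq:znorm}.

Consider a simulated site, with test vector $e$. By \eqref{eq:far}, the second term of \eqref{eq:G} and all later stages vanish near it. If $\|e\|\ge R$, then $\chi_a$ vanishes near $e$. If $\|e\|<R$, then every deleted summand vanishes near $e$, because its two arguments form a vector of norm below $\delta_0/N$. In both cases, the simulated function agrees with $\varphi_i$ near the site.

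By Lemma \ref{lem:local} and induction, the true run equals the simulated run through round $t+K$. Since $\Theta R<\varrho$, \eqref{eq:far} then gives $t_{j+1}>t+K$. \done

\subsection{The Resulting Exponent}

Let $X_j$ be the indicator that $t_j=\infty$ or $t_{j+1}>t_j+K$. It is $\mathcal G_{j+1}$-measurable, and $\E[X_j\mid\mathcal G_j]\ge1-\eta$. Also $t_j\ge K\sum_{l<j}X_l$. The strong law for bounded martingale differences gives $\liminf_jt_j/j\ge(1-\eta)K$ almost surely. For any $0<\beta<(1-\eta)K$ and all large $k$, we may thus use \eqref{eq:err} with $j=\lceil k/\beta\rceil$. Consequently, almost surely,
\begin{equation}\label{eq:rate}
\liminf_{k\to\infty}\frac1k\log\|y^k-x^*\|\ge-\frac{\log(1/\Theta)}{(1-\eta)K}.
\end{equation}
By Fubini's theorem, for almost every fixed choice of labels, \eqref{eq:rate} holds almost surely over the polling sets and the seed.

It remains to estimate $\Theta$. Since $c\le c_0$, we have
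\begin{equation}\label{eq:size}
1+\sigma=O(\Lambda).
\end{equation}
Also $\theta=(1-O(\eta))pc^2$ and $T=(1-O(\varepsilon_N))\log N/\log(1/q)$. There are two cases.

If $\theta>q/T$, put $\Delta=\theta-q/T$. By Bernoulli's inequality, the left side of \eqref{eq:root} at $q+\Delta$ equals
\[
\frac\theta\Delta\Big(1-(1+\Delta/q)^{-T}\Big)\ge\frac{\theta T}{q+T\Delta}=1 .
\]
Hence $r\ge q+\Delta=\alpha-O(\eta)$, and $\log(1/r)\le\log(1/\alpha)+O(\eta)$.

If $\theta\le q/T$, then $\alpha=q+O(\eta)$. The last term of \eqref{eq:root} gives $r\ge q\theta^{1/T}$, so
\[
\log\frac1r\le\log\frac1\alpha+(1+O(\varepsilon_N))\,2\sigma\log\frac1q+O(\eta).
\]

In both cases, $\frac12\log(1/r)\le(1+O(\varepsilon_N))\Lambda$. By the definition of $\Theta$,
\[
\log\frac1\Theta=\frac{K+T}2\log\frac1r+O\big((1+\sigma)\log N\big).
\]
Since $T=O(\log N)$ and $K\ge\log^2N$, \eqref{eq:size} gives $\log(1/\Theta)\le(1+O(\varepsilon_N))K\Lambda$. With \eqref{eq:rate}, this proves \eqref{eq:lower} for Problem \eqref{eq:RA}.

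\subsection{Transfer to Consensus}

For active $i$, let $Q_i$ be block row $i$ of $\binom HI\otimes I_n$. For the other agents, let $Q_i=0$. Then $Q_iQ_i^\top=I_n$ for active $i$, and $\sum_iQ_i^\top Q_i=2I$. The map $y\mapsto(Q_iy)_i$ parametrizes the feasible subspace above by $y\in\R^{N'n}$. For $\epsilon>0$, put
\begin{align*}
\bar f_i(y)&=f_i(Q_iy)+\frac\epsilon2\Big(\|y\|^2-\frac N2\|Q_iy\|^2\Big),\\
B_i&=Q_i^\top Q_i+\epsilon\Big(I-\frac N2Q_i^\top Q_i\Big).
\end{align*}
The added quadratics sum to zero over all $N$ agents. Hence the consensus solution satisfies $Q_iy^*=x_i^*$.

The function $\bar f_i$ splits along $\ker Q_i$ and its orthogonal complement. On the kernel it equals $\frac12\|\cdot\|_{B_i}^2$, and $B_i=\epsilon I$ there. On the complement, its curvature bounds relative to $B_i$ tend to $\frac{1-c_3}{1+c_3}$ and $\frac{1+c_3}{1-c_3}$ as $\epsilon\to0$. Since $c_3<c$, a small $\epsilon$ independent of the labels gives $B_i\succ0$ and an instance in $\mathcal F(c)$. The same $\epsilon$ works for the truncated and simulated functions used above.

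For a call that returns $y$, define the site as $Q_iy+\nabla f_i(Q_iy)$. Lemma \ref{lem:local} holds with the same proof. An estimate $\hat y$ of $y^*$, such as the first block of the output, gives the estimate $(Q_i\hat y)_i$ of the allocation solution, with error $\sqrt2\|\hat y-y^*\|$. The preceding argument used no property of the answers other than Lemma \ref{lem:local}. It therefore proves \eqref{eq:lower} for Problem \eqref{eq:C}. \done

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

We first bound every method. Theorem \ref{thm:lower} and $\Gamma_s\le\Gamma_0$ give $\Gamma_s^*\le(1+C\varepsilon_N)\Lambda$. For $s>0$, keep the constraints and the $B_i$ of that theorem, and take $f_i=\frac12\|\cdot\|_{B_i}^2$. Add a nonzero linear function to $f_1$, with either sign. The two instances have solutions $\pm\bar x$ with $\bar x\ne0$, because the first block of a feasible vector can take any value. With probability $q^k$, agent $1$ is silent in the first $k$ rounds, and then the two runs coincide. So the two values of $\E\|y^k-x^*\|^s$ sum to at least $q^k\|\bar x\|^s$. One of the two instances therefore has $\Gamma_s\le\frac1s\log(1/q)$.

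We now turn to Algorithm \ref{alg}. Put $\varepsilon=2\varepsilon_N$, so that $N^{-\varepsilon}=\log^{-2}N$. If $\sigma\le\varepsilon$, Theorem \ref{thm:upper} at order two and \eqref{eq:size} give
\[
\Gamma_s\ge\Gamma_2\ge\tfrac12\log(1/\alpha)\ge(1-O(\varepsilon_N))\Lambda .
\]
If $\sigma>\varepsilon$, use the order
\[
s'=\max\Big\{s,\ \frac{1+\varepsilon}{1/2+\sigma}\Big\}\in(0,2].
\]
Then $c^{s'}N^{1-s'/2}=N^{1-s'(1/2+\sigma)}\le N^{-\varepsilon}$, and Theorem \ref{thm:upper} gives
\begin{align*}
\Gamma_s\ge\Gamma_{s'}&\ge\frac1{s'}\log\frac1{q+\log^{-2}N}\\
&\ge(1-O(\varepsilon_N))\min\Big\{\frac12+\sigma,\frac1s\Big\}\log\frac1q .
\end{align*}
Finally, $\alpha\ge q$ implies $(\frac12+\sigma)\log(1/q)\ge\Lambda$. This proves \eqref{eq:opt}. \done

\end{document}
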